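# How Much Can Active Importance Sampling Accelerate Policy Gradient?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active importance sampling collects trajectories with a behavioral policy chosen to make gradient estimates accurate. It is known to reduce variance, but it has been unclear whether it can improve the worst-case convergence rate. We determine its value up to logarithmic factors. We work under the moment conditions that give REINFORCE its $O(\epsilon^{-4})$ rate, and we let the learner oversample actions by a factor of at most $M$ relative to the policy class. The dimension-free minimax number of trajectories needed to find an $\epsilon$-stationary policy over a convex parameter set is
$$\widetilde\Theta\left(\frac{\kappa^4}{M}+\kappa^3\right),\qquad \kappa=\frac{\sigma\bar R\sqrt T}{\epsilon},$$
where $T$ is the horizon, $\bar R$ bounds the return, and $\sigma$ is the moment constant of the policy class. Hence no algorithm that samples from the policy class improves on the exponent of REINFORCE, however it reweights or reuses its data. An explicit behavioral policy outside the class improves the rate to $O(\epsilon^{-3})$ in every MDP.

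## 1 Introduction

Policy gradient (PG) methods improve a parametric policy by following gradients estimated from trajectories. REINFORCE finds an $\epsilon$-stationary point with $O(\epsilon^{-4})$ trajectories under two mild moment conditions on the policy (Yuan et al., 2022). Variance-reduced methods reach $O(\epsilon^{-3})$ under stronger conditions (Shen et al., 2019; Xu et al., 2020; Paczolay et al., 2026).

Papini et al. (2024) proposed another route, *behavioral policy optimization*: choose the policy that collects the data so as to minimize the variance of the importance sampling (IS) estimator. Their rate remains $O(\epsilon^{-4})$ in general. It improves to $O(\epsilon^{-10/3})$ when a residual variance vanishes with $\epsilon$, assuming that the optimal trajectory distribution is realizable. This leaves the basic question open. Does the freedom to choose the behavioral policy make policy optimization easier, and by how much?

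An answer requires a lower bound against *every* algorithm that lacks this freedom. The lower bounds of Paczolay et al. (2026) concern a black-box model that hides states and actions and lets rewards depend on the parameter. As those authors point out, the bounds do not apply directly to ordinary interaction with an MDP.

**Original Contributions.** We call a learner *$M$-active* if it plays each action with at most $M$ times the probability given by some mixture of policies in the class.

- We give a closed-form behavioral policy for estimating the *difference* of two policy gradients. It requires no knowledge of the environment and no realizability or importance-weight assumption (Section 3).
- We use it in an $M$-active first-order algorithm that needs $O(\kappa^4/M+\kappa^3)$ trajectories (Section 4.1).
- We prove a lower bound that matches this up to logarithms, for every $M\in[1,\infty]$. It holds for learners that know the policy class, observe whole trajectories, and have unlimited computation (Section 4.2).

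All proofs are in Appendix A.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\langle s\rangle=1+|s|$. The letters $C,c$ denote positive universal constants that may change from line to line.

**Policy Optimization.** An agent interacts with an unknown MDP in episodes of $T$ steps. The state and action spaces are arbitrary, and rewards may be random. The return of a trajectory satisfies $|R(\tau)|\le\bar R$. The known policy class is $\{\pi_\theta:\theta\in\Theta\}$, with $\Theta\subseteq\mathbb R^d$ closed and convex. We write $p_\theta$ for the trajectory law and $J(\theta)=\mathbb E_{p_\theta}[R(\tau)]$.

A point $\theta\in\Theta$ is *$\epsilon$-stationary* if $\nabla J(\theta)$ is within distance $\epsilon$ of the normal cone of $\Theta$ at $\theta$. At interior points this means $\|\nabla J(\theta)\|\le\epsilon$.

As usual, policy densities are positive and $C^2$ in $\theta$, and integrals can be differentiated under the integral sign. Our only other assumption is the condition E-LS of Yuan et al. (2022), written with a single constant.

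**Assumption 1.** For all $\theta\in\Theta$ and all states $s$,
$$\mathbb E_{a\sim\pi_\theta(\cdot|s)}\|\nabla\log\pi_\theta(a|s)\|^2\le\sigma^2,\qquad \mathbb E_{a\sim\pi_\theta(\cdot|s)}\|\nabla^2\log\pi_\theta(a|s)\|\le\sigma^2 .$$

**Active Learners.** At each step, a learner draws its action from a distribution $b$ that may depend on all past observations and on internal randomness.

**Definition 1.** Let $M\in[1,\infty]$. A learner is *$M$-active* if, after every history with current state $s$, there is a probability measure $\xi$ on $\Theta$ such that
$$b(a)\le M\int\pi_\theta(a|s)\,\xi(\mathrm d\theta)\quad\text{for all }a.$$
For $M=\infty$ there is no restriction.

Every algorithm that collects data with policies of the class is $1$-active. This includes REINFORCE, its variance-reduced and trajectory-reusing variants, and the algorithm of Papini et al. (2024).

Let $N^*(M)$ be the least $N$ with the following property. For every policy class satisfying Assumption 1, in any dimension, some $M$-active learner uses $N$ trajectories and, in every MDP as above, returns an $\epsilon$-stationary point with probability at least $2/3$.

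**Normalization.** Put $\kappa=\sigma\bar R\sqrt T/\epsilon$. In Sections 3 and 4.1 we rescale the rewards and $\theta$ so that $\bar R=1$ and $\sigma^2=1/T$. The target accuracy becomes $1/\kappa$.

The trajectory score $\nabla\log p_\theta$ is a sum of martingale differences. Hence the REINFORCE estimator $R(\tau)\nabla\log p_\theta(\tau)$ has second moment at most $1$. Also,
$$\|\nabla^2J\|\le\mathbb E\|\nabla\log p_\theta\|^2+\mathbb E\|\nabla^2\log p_\theta\|\le2 .$$

## 3 Behavioral Policy Optimization for Gradient Differences

The minimum-variance proposal for an integral is proportional to the norm of the integrand (Kahn, 1950; Papini et al., 2024, Theorem 1). We apply this principle to the change of the gradient between two parameters, one state at a time.

Let $\theta,\theta'\in\Theta$ and $0<\rho\le1$ satisfy $\|\theta-\theta'\|\le\rho$. Define
$$\bar\pi=\tfrac12(\pi_\theta+\pi_{\theta'}),\qquad D(a|s)=\|\nabla\pi_\theta(a|s)-\nabla\pi_{\theta'}(a|s)\|,$$
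and the Markov behavioral policy
$$b(a|s)\ \propto\ \bar\pi(a|s)+\min\left\{(M-1)\bar\pi(a|s),\ \frac{D(a|s)}{2\rho}\right\}.\tag{1}$$
The first term is defensive. The second favors actions on which the two gradients disagree. The normalizing constant is at least one, so $b\le M\bar\pi$.

For a trajectory $\tau$ collected with $b$, let
$$Y=R(\tau)\,\frac{\nabla p_\theta(\tau)-\nabla p_{\theta'}(\tau)}{p_b(\tau)}.\tag{2}$$
The unknown dynamics cancel in this ratio.

**Lemma 1.** *Under Assumption 1, $\mathbb E[Y]=\nabla J(\theta)-\nabla J(\theta')$ and*
$$\mathbb E\|Y\|^2\le C\left(\frac1M+\rho^2\right).$$

The term $1/M$ comes from rare actions whose probabilities change quickly with $\theta$. It does not shrink as the two parameters approach each other, but it does shrink with oversampling.

## 4 Theoretical Analysis

### 4.1 Convergence Rate

Summing differences between consecutive iterates would incur the term $1/M$ at every step. We therefore estimate differences at dyadic lags. Set
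$$r=\frac1{5\kappa},\qquad K=\left\lceil\frac{400}{r^2}\right\rceil,\qquad m=\left\lfloor\log_2\frac1r\right\rfloor,$$
and, for $0\le j\le m$ and a large universal constant $A$,
$$\rho_j=2^jr,\qquad n_j=\left\lceil\frac A{r^2}\left(\frac{2^{j/2}}M+\rho_j^{3/2}\right)\right\rceil .$$

> **Algorithm 1.** Start from any $\theta_0\in\Theta$. For $k=0,\dots,K-1$:
>
> 1. Let $j$ be the largest integer in $\{0,\dots,m\}$ such that $2^j$ divides $k$.
> 2. If $j=m$, let $v_k$ be the average of $n_m$ on-policy REINFORCE estimates at $\theta_k$.
> 3. If $j<m$, collect $n_j$ trajectories with the policy (1) for $(\theta,\theta',\rho)=(\theta_k,\theta_{k-2^j},\rho_j)$. Let $v_k$ be $v_{k-2^j}$ plus the average of the estimates (2).
> 4. Let $\theta_{k+1}$ be the projection of $\theta_k+v_k/2$ onto $\{\theta\in\Theta:\|\theta-\theta_k\|\le r\}$.
>
> Return one of $\theta_1,\dots,\theta_K$ uniformly at random.

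**Theorem 1.** *Let $\kappa\ge1$ and $M\in[1,\infty]$. Under Assumption 1, Algorithm 1 is $M$-active, uses at most $C(\kappa^4/M+\kappa^3)$ trajectories, and returns an $\epsilon$-stationary point with probability at least $0.97$.*

### 4.2 Lower Bound

The learner knows the policy class, so the difficulty must be hidden in the environment. We build one class that contains a ridge for every binary word. The rewards select one ridge, and the only stationary points lie at its far end.

A *word* is an element $\alpha\in\{\pm1\}^i$ with $1\le i\le n$, and $|\alpha|=i$ is its length. Its two one-letter extensions are its *children* $\alpha+$ and $\alpha-$. Points of $\mathbb R^{1+n}$ are written $(u,x)$. The coordinate $u$ measures progress along a ridge, and $x$ stores the letters.

**Lemma 2.** *For all sufficiently large $n$ there are a box $\mathcal B\subset\mathbb R^{1+n}$ and $C^2$ functions $B$ and $\psi_\alpha$ on $\mathbb R^{1+n}$ with the following properties.*

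1. *$0\le\psi_\alpha\le1$ and $\|\nabla\psi_\alpha\|^2+\|\nabla^2\psi_\alpha\|\le C/\langle u-|\alpha|\rangle$. At each point, at most four words of each length have $\psi_\alpha\ne0$. Where $\psi_\alpha=0$, its first two derivatives vanish.*
2. *$\psi_{\alpha\pm}\le\psi_\alpha$. Unless $0<u-|\alpha|<2$, at most one of $\psi_{\alpha+},\psi_{\alpha-}$ is nonzero.*
3. *$\|\nabla B\|^2+\|\nabla^2B\|\le C\log n$ everywhere, and $|B|\le3n$ on $\mathcal B$.*
4. *For $z\in\{\pm1\}^n$, let $F_z=B+\sum_{i=1}^n\psi_{z_{1:i}}$. There is a universal $c_0>0$ such that every $(c_0/\sqrt{\log n})$-stationary point of $F_z$, over $\mathcal B$ or over $\mathbb R^{1+n}$, has $\operatorname{sign}x_j=z_j$ for all $j<n$.*

We realize $F_z$ as an expected return in two ways. In the first, each informative action has probability $O(1/n)$, and identifying $z$ takes order $n^2/M$ episodes. In the second, informative actions are common, but each letter changes a mean reward by only $O(1/n)$. Identifying $z$ then takes nearly $n^3$ episodes under any behavioral policy.

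**Theorem 2.** *There is a universal $\kappa_0$ such that, for all $T,\sigma,\bar R,\epsilon$ with $\kappa\ge\kappa_0$ and all $M\in[1,\infty]$,*
$$N^*(M)\ge c\,\max\left\{\frac{\kappa^4}{M\log^4\kappa},\ \frac{\kappa^3}{\log^5\kappa}\right\}.$$
*The hard instances have two states, finitely many actions, and a box $\Theta$ of dimension $O(\kappa^2)$.*

### 4.3 Minimax Sample Complexity

Together, the two theorems give our main result.

**Corollary 1.** *For $\kappa\ge\kappa_0$ and every $M\in[1,\infty]$,*
$$\frac{c}{\log^5\kappa}\left(\frac{\kappa^4}M+\kappa^3\right)\le N^*(M)\le C\left(\frac{\kappa^4}M+\kappa^3\right).$$

**Remark 1.** Oversampling by a factor $M$ saves a factor $M$ in trajectories, up to logarithms, until $M$ reaches $\kappa$. In particular, $N^*(1)=\widetilde\Theta(\kappa^4)$ and $N^*(\kappa)=\widetilde\Theta(\kappa^3)$. Under Assumption 1 alone, optimizing the behavioral policy within the target class cannot improve the worst-case exponent.

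**Remark 2.** Theorem 1 includes $\Theta=\mathbb R^d$. Corollary 1 also holds with $\Theta=\mathbb R^d$ fixed, provided the output must satisfy $J(\theta)\ge J(\theta_0)-\bar R/600$ for a given initial $\theta_0$. This requirement excludes flat regions that are much worse than the initial policy.

## 5 Related Works

**Active Importance Sampling.** Hanna et al. (2017) search for a minimum-variance behavioral policy for policy evaluation. Papini et al. (2024) do so for gradient estimation and analyze the resulting convergence rate. Molaei et al. (2026) develop an action-level version for actor-critic methods. These works reduce the variance of a single estimate. They do not establish a separation from all algorithms that sample within the class.

**Variance-Reduced Policy Gradient.** Recursive gradient estimates originate with SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018), and Xu et al. (2020) apply them to PG. The estimator closest to ours is that of Paczolay et al. (2026), who sample gradient differences from a defensive mixture (Owen and Zhou, 2000) of two policies. The second term of (1) is what we add. Our dyadic schedule follows multilevel Monte Carlo (Giles, 2008) and tree-based variance reduction (Asi et al., 2021).

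Montenegro et al. (2026) reach $\widetilde O(\epsilon^{-2})$ by reusing trajectories. Their analysis uses bounded importance-weight variance and a covering of the parameter space, so it does not conflict with Theorem 2.

**Lower Bounds.** Hiding a stationary point at the end of a path goes back to Vavasis (1993). Arjevani et al. (2023) prove $\epsilon^{-4}$ and $\epsilon^{-3}$ oracle lower bounds by making each step of a chain hard to observe. Paczolay et al. (2026) obtain these exponents for black-box policy optimization. Cesani et al. (2026) give an information-theoretic lower bound for the different goal of global near-optimality. Our second instance uses a noisy version of the LeadingOnes function from black-box complexity (Droste et al., 2006).

## 6 Discussion and Conclusions

Under the standard assumptions of REINFORCE, choosing the behavioral policy changes the optimal rate from $\epsilon^{-4}$ to $\epsilon^{-3}$. Corollary 1 gives the whole trade-off, including its dependence on the horizon. The behavioral policy that attains it targets gradient differences and lies outside the target class.

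The separation is a worst-case statement. Our hard classes have exponentially many actions, and the first has rare actions with large scores. For classes with light-tailed derivatives, the rate $\epsilon^{-3}$ is already attainable within the class. We leave open the logarithmic gap, and the lower bound on $\mathbb R^d$ without the requirement of Remark 2.

## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Asi, Feldman, Koren, Talwar (2021). Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML.*
- Cesani, Papini, Restelli (2026). Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692.
- Droste, Jansen, Wegener (2006). Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory Comput. Syst.*
- Fang, Li, Lin, Zhang (2018). SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS.*
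- Giles (2008). Multilevel Monte Carlo path simulation. *Oper. Res.*
- Glaeser (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier.*
- Hanna, Thomas, Stone, Niekum (2017). Data-efficient policy evaluation through behavior policy search. *ICML.*
- Kahn (1950). Random sampling (Monte Carlo) techniques in neutron attenuation problems. *Nucleonics.*
- Molaei, Paczolay, Papini, Metelli, Restelli (2026). Actor-critic with active importance sampling. arXiv:2605.07094.
- Montenegro, Mansutti, Mussi, Papini, Metelli (2026). Reusing trajectories in policy gradients enables fast convergence. *ICML.*
- Nguyen, Liu, Scheinberg, Takáč (2017). SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML.*
- Owen, Zhou (2000). Safe and effective importance sampling. *JASA.*
- Paczolay, Papini, Metelli, Harmati, Restelli (2026). Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165. Earlier version in *Machine Learning*, 2024.
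- Papini, Manganini, Metelli, Restelli (2024). Policy gradient with active importance sampling. *RLC.*
- Shen, Ribeiro, Hassani, Qian, Mi (2019). Hessian aided policy gradient. *ICML.*
- Vavasis (1993). Black-box complexity of local minimization. *SIAM J. Optim.*
- Xu, Gao, Gu (2020). Sample efficient policy gradient methods with recursive variance reduction. *ICLR.*
- Yuan, Gower, Lazaric (2022). A general sample complexity analysis of vanilla policy gradient. *AISTATS.*

## A Omitted Proofs

### A.1 Proofs of Section 3

**Proof of Lemma 1.** The policy $b$ is positive, so $Y$ is unbiased. We bound its second moment in two stages.

*One step.* Fix a state and write $\pi=\pi_\theta$, $\pi'=\pi_{\theta'}$. Assumption 1 gives $\int\|\nabla\sqrt\pi\|^2\le1/(4T)$ and $\int\|\nabla^2\pi\|\le2/T$ at every parameter. Integrating along the segment from $\theta'$ to $\theta$ yields
$$\int\frac{(\pi-\pi')^2}{\bar\pi}\le4\int(\sqrt\pi-\sqrt{\pi'})^2\le\frac{\rho^2}T,\qquad\int D\le\frac{2\rho}T .$$
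Since $\bar\pi\ge\max(\pi,\pi')/2$, we also have $\int D^2/\bar\pi\le8/T$.

The normalizing constant in (1) is therefore at most $1+1/T\le2$. It follows that
$$b\ge\frac{\bar\pi}{1+1/T},\qquad b\ge\frac12\min\left\{M\bar\pi,\frac D{2\rho}\right\}.$$
For $a\sim b$, put $w=\pi/b$ and $g=\nabla\pi/b$, and define $w',g'$ likewise from $\pi'$. Then $w,w'$ have mean one and $g,g'$ have mean zero. Using $\int\pi^2/\bar\pi\le1+\rho^2/(4T)$, we obtain
$$\mathbb E(w-1)^2\le\frac2T,\qquad\mathbb E(w-w')^2\le\frac{2\rho^2}T,\qquad\mathbb E\|g\|^2\le\frac4T,\tag{3}$$
and the same bounds hold for $w',g'$. The second lower bound on $b$ gives
$$\mathbb E\|g-g'\|^2=\int\frac{D^2}b\le\frac2M\int\frac{D^2}{\bar\pi}+4\rho\int D\le\frac{16/M+8\rho^2}T.\tag{4}$$

*The trajectory.* Let $w_t,g_t,w_t',g_t'$ be these ratios at step $t=1,\dots,T$. The bounds (3) and (4) hold conditionally on the history up to the current state.

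Suppose $X_0=0$ and $X_t=X_{t-1}w_t+\zeta_t$, where $\zeta_t$ has conditional mean zero and $\mathbb E\|\zeta_t\|^2\le V/T$. The increment $X_{t-1}(w_t-1)+\zeta_t$ has conditional mean zero, so
$$\mathbb E\|X_t\|^2\le\left(1+\frac4T\right)\mathbb E\|X_{t-1}\|^2+\frac{2V}T,\quad\text{and hence}\quad\mathbb E\|X_t\|^2\le2e^4V.\tag{5}$$
The same holds with $w_t'$ in place of $w_t$.

Let $W_t=\prod_{i\le t}w_i$ and $G_t=G_{t-1}w_t+W_{t-1}g_t$, with $W_0=1$ and $G_0=0$. Define $W_t',G_t'$ likewise. By the product rule, $Y=R(\tau)(G_T-G_T')$.

By (3), $\mathbb E(W_t')^2\le e^2$. Then (5) gives $\mathbb E\|G_t'\|^2\le C$. Applying (5) to
$$W_t-W_t'=(W_{t-1}-W_{t-1}')w_t+W_{t-1}'(w_t-w_t')$$
gives $\mathbb E(W_t-W_t')^2\le C\rho^2$. Finally,
$$G_t-G_t'=(G_{t-1}-G_{t-1}')w_t+G_{t-1}'(w_t-w_t')+(W_{t-1}-W_{t-1}')g_t+W_{t-1}'(g_t-g_t').$$
The last three terms have conditional mean zero. By (3) and (4), their sum has second moment at most $C(1/M+\rho^2)/T$. One more application of (5) completes the proof. ∎

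### A.2 Proofs of Section 4.1

**Proof of Theorem 1.** The algorithm is $M$-active because $b\le M\bar\pi$.

*Cost.* At most $2K2^{-j}$ iterations use level $j$. Since $2^{-j}\rho_j^{3/2}=r\rho_j^{1/2}$ and $\rho_m\le1$, the number of trajectories is at most
$$\sum_{j\le m}2K2^{-j}n_j\le4K+\frac{2AK}{r^2}\sum_{j\le m}\left(\frac{2^{-j/2}}M+r\rho_j^{1/2}\right)\le C\left(\frac{\kappa^4}M+\kappa^3\right).$$

*Estimation error.* Let $e_k=\|v_k-\nabla J(\theta_k)\|$. Unrolling the recursion removes the binary digits of $k$ one at a time. Thus $v_k-\nabla J(\theta_k)$ is a sum of batch errors at deterministic times, with at most one from each level. Each batch error has mean zero given the past, so these errors are orthogonal.

A single estimate at level $j<m$ has second moment at most $C(1/M+\rho_j^2)$ by Lemma 1. The same holds at level $m$, since $\rho_m>1/2$. Therefore, for $A$ large enough,
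$$\mathbb Ee_k^2\le\frac{Cr^2}A\sum_{j\le m}\left(2^{-j/2}+\rho_j^{1/2}\right)\le\frac{Cr^2}A\le\frac{r^2}{100}.\tag{6}$$

*Progress.* Let $\Delta_k=\theta_{k+1}-\theta_k$. The point $\theta_k$ is feasible for the projection, so $v_k^\top\Delta_k\ge2\|\Delta_k\|^2$. Since $J$ is $2$-smooth,
$$J(\theta_{k+1})-J(\theta_k)\ge\|\Delta_k\|^2-e_k\|\Delta_k\|\ge\tfrac12\left(\|\Delta_k\|^2-e_k^2\right).\tag{7}$$
Sum over $k$ and use $|J|\le1$. For a uniformly random $k$, this gives $\mathbb E\|\Delta_k\|^2\le4/K+r^2/100\le r^2/50$. By Markov's inequality, $\|\Delta_k\|<r$ and $e_k\le r$ both hold with probability at least $0.97$.

On this event the ball constraint is inactive, so $v_k-2\Delta_k$ lies in the normal cone of $\Theta$ at $\theta_{k+1}$. Its distance from $\nabla J(\theta_{k+1})$ is at most $e_k+4\|\Delta_k\|\le5r=1/\kappa$. ∎

### A.3 Proofs of Section 4.2

**Proof of Lemma 2.**

*Construction.* Fix a smooth nondecreasing $h$ with $h=0$ on $(-\infty,0]$ and $h(s)+h(1-s)=1$. Let
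$$H(s)=\int_{-\infty}^sh(1-|s'|)\,\mathrm ds',\qquad\omega(s)=(1+s^2)^{1/4},\qquad\phi(Q)=(1-Q)_+^3 .$$
The function $H$ is smooth and rises from $H(-1)=0$, through $H(0)=1/2$, to $H(1)=1$.

Write $s_j=u-j$. For a word $\alpha$ of length $i$, define
$$y_j=\frac{x_j}{\omega(s_j)}-\alpha_jh(s_j),\qquad\psi_\alpha=H(s_i)\,\phi\Big(\sum_{j\le i}y_j^2\Big).$$
Thus $\psi_\alpha$ is centered at $x_j=\alpha_j\mu(s_j)$, where $\mu=h\omega$. Next define
$$q(r)=\frac{r_+^3}{r_++1/n},\qquad P=\sum_{j=1}^nq\big(|x_j|-\mu(s_j)\big),\qquad U=\sqrt{1+P}.$$
Finally, let
$$B=\int_0^u\left(\tfrac12-h(s)\right)\mathrm ds-U,\qquad\mathcal B=[-1,n+2]\times[-2\sqrt n,2\sqrt n]^n .$$

*Properties 1 and 2.* Suppose $\psi_\alpha\ne0$. Then $s_i>-1$ and $\|y\|<1$. For each $j\le i$ with $s_j\ge1$, this forces $\alpha_j=\operatorname{sign}x_j$. Only the last two letters are free, which gives the count of four.

The same observation shows that at most one child is nonzero when $s_i\ge2$. Both children vanish when $s_i\le0$. The inequality $\psi_{\alpha\pm}\le\psi_\alpha$ follows from the monotonicity of $H$ and $\phi$. Wherever $H$ or $\phi$ vanishes, so do its first two derivatives.

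Where $\psi_\alpha\ne0$, we have $|x_j|\le2\omega(s_j)$ for $j\le i$. Direct differentiation gives
$$|\partial_{x_j}y_j|\le C\langle s_j\rangle^{-1/2},\qquad|\partial_uy_j|\le C\langle s_j\rangle^{-1},\qquad\|\nabla^2y_j\|\le C\langle s_j\rangle^{-3/2}.\tag{8}$$
Since $s_i>-1$, we have $\sum_{j\le i}\langle s_j\rangle^{-2}\le C/\langle s_i\rangle$ and $\sum_{j\le i}\langle s_j\rangle^{-3}\le C/\langle s_i\rangle^2$. Hence the Jacobian of $y$ has squared norm at most $C/\langle s_i\rangle$. By Cauchy–Schwarz, $\|\sum_jy_j\nabla^2y_j\|\le C/\langle s_i\rangle$ as well. The derivative bounds follow from the chain rule, because $H'$ and $H''$ vanish outside $[-1,1]$.

*Property 3.* The function $q$ is $C^2$, with $|q''|\le C$ uniformly in $n$. For $r>0$,
$$q(r)\le r^2,\qquad 2q(r)/r\le q'(r)\le3q(r)/r.\tag{9}$$
In particular, $q'\le3\sqrt q$. The $j$th term of $P$ equals $q(x_j-\mu(s_j))+q(-x_j-\mu(s_j))$, so $P$ is $C^2$.

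We have $|\mu'(s)|\le C\langle s\rangle^{-1/2}$, $|\mu''(s)|\le C\langle s\rangle^{-3/2}$, and $\sum_{j=1}^n\langle s_j\rangle^{-1}\le C\log n$. Cauchy–Schwarz then gives
$$\|\nabla P\|^2\le CP\log n,\qquad\|\nabla^2P\|\le C(\log n+\sqrt P).$$
These imply the stated bounds for the derivatives of $U$, and hence of $B$. On $\mathcal B$ we have $P\le4n^2$, so $|B|\le3n$.

*Property 4.* Let $\eta=c_0/\sqrt{\log n}$, and let $(u,x)$ be $\eta$-stationary. Define $y_1,\dots,y_n$ using the word $z$. Put $Q_i=\sum_{j\le i}y_j^2$ and $\phi_i=\phi(Q_i)$, with $\phi_0=1$ and $\phi_{n+1}=0$. Then
$$-\partial_{x_j}F_z=A_j+U_j,\qquad A_j=\frac{2y_j}{\omega(s_j)}\sum_{i\ge j}H(s_i)|\phi'(Q_i)|,\qquad U_j=\partial_{x_j}U .$$
If $|x_j|>\mu(s_j)$, then $x_j$ and $y_j$ have the same sign. Otherwise $U_j=0$. So $A_j$ and $U_j$ never have opposite signs. On the faces $|x_j|=2\sqrt n$, the derivative $\partial_{x_j}F_z$ points into the box. Stationarity therefore gives
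$$\sum_jA_j^2\le\eta^2,\qquad\sum_jU_j^2\le\eta^2.\tag{10}$$

In the remaining direction,
$$\partial_uF_z=\frac12-h(u)+\sum_{i=1}^nH'(s_i)\phi_i+\mathcal E,$$
where
$$\mathcal E=\sum_j\big(|U_j|\mu'(s_j)-A_j\omega(s_j)\partial_uy_j\big).$$
The bounds (8) apply whenever $A_j\ne0$. Together with (10), they give $|\mathcal E|\le C\eta\sqrt{\log n}\le1/20$ for small $c_0$. We may also assume $\eta\le1/20$.

If $u\le0$, then $\partial_uF_z\ge0.45$. If $u\ge n+1$, then $\partial_uF_z\le-0.45$. Both cases contradict stationarity, including on the faces of the box, where these derivatives point inward. Thus $0<u<n+1$ and $|\partial_uF_z|\le\eta$.

Let $k=\lfloor u\rfloor$ and $\gamma=h(u-k)$. Since $H'(s_k)=1-\gamma$ and $H'(s_{k+1})=\gamma$, we obtain
$$\left|(1-\gamma)\phi_k+\gamma\phi_{k+1}-\tfrac12\right|\le\tfrac1{10}.\tag{11}$$
Because $\phi_{k+1}\le\phi_k$, this gives $\phi_k\ge2/5$. For every $1\le i\le k$ we then have $|\phi'(Q_i)|\ge1$ and $H(s_i)\ge1/2$. For $j\le k$ we also have $\omega(s_j)\le2(k-j+1)$. Hence $|A_j|\ge|y_j|/2$, and (10) yields
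$$Q_k\le4\eta^2.\tag{12}$$

Suppose $k<n$. For $r\ge1/n$ we have $q(r)\ge r^2/2$, and so $q'(r)^2\ge2q(r)$ by (9). Terms with argument below $1/n$ contribute at most $1/n$ to $P$ in total. Therefore
$$\eta^2\ge\sum_jU_j^2\ge\frac{P-1/n}{2(1+P)},\qquad\text{which gives}\qquad P\le4\eta^2+\frac2n .$$
Since $s_{k+1}<0$, we have $\mu(s_{k+1})=0$, so $y_{k+1}^2\le x_{k+1}^2\le2P+n^{-2}$. With (12), this gives $Q_{k+1}\le12\eta^2+5/n\le1/10$ for large $n$. Then $\phi_k\ge\phi_{k+1}\ge0.9^3>0.6$, contradicting (11).

Thus $k=n$. For $j<n$ we have $h(s_j)=1$, and $|y_j|<1$ by (12). Hence $\operatorname{sign}x_j=z_j$. ∎

**Proof of Theorem 2.** We use the original, unnormalized units. The hidden word $z$ is uniform on $\{\pm1\}^n$.

*Step 1: an inequality for nonnegative functions.* Suppose that $0\le f\le C$ and $\|\nabla^2f\|\le C/\langle u-i\rangle$ on $\mathbb R^{1+n}$. Then
$$\|\nabla f\|^2\le Cf/\langle u-i\rangle.\tag{13}$$
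This is a local form of the inequality of Glaeser (1963). To prove it, fix a point and put $s=\langle u-i\rangle$. Within distance $\sqrt s/2$, the Hessian has norm at most $2C/s$. A step of length $r\le\sqrt s/2$ against the gradient gives $0\le f-r\|\nabla f\|+Cr^2/s$. If $f>0$, take $r=c\sqrt{fs}$. If $f=0$, the gradient vanishes.

*Step 2: two one-step problems.* Both problems are parametrized by $(u,x)\in\mathcal B$. Both have an action `base`, with probability $(B+5n)/(100n)$ and reward $1/2$. Both also have an action `null`, which takes the remaining probability and has reward $0$.

**Problem I** has one further action for each word $\alpha$, with probability
$$\pi(\alpha)=\frac{\psi_\alpha+2^{-|\alpha|}}{100n}.$$
Its reward is $1/2$ if $\alpha$ is a prefix of $z$, and $0$ otherwise. The words of any one length have total probability at most $1/(20n)$.

For **Problem II**, let $m_\alpha=\psi_\alpha-\psi_{\alpha+}-\psi_{\alpha-}$, omitting the children when $|\alpha|=n$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[0,2]$ and vanishes outside $(-1,3)$. Put
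$$f_\alpha^-=\chi(u-|\alpha|)\psi_\alpha,\qquad f_\alpha^+=m_\alpha+f_\alpha^- .$$
Both functions are nonnegative by Property 2. Telescoping gives $\sum_\alpha m_\alpha\le2$, and Property 1 gives $\sum_\alpha f_\alpha^-\le16$.

Problem II has two further actions $(\alpha,\pm)$ for each word, with probabilities
$$\pi(\alpha,\pm)=\frac{f_\alpha^\pm+2^{-|\alpha|}/n}{100}.$$
The reward of $(\alpha,\pm)$ takes values in $\{-1,1\}$ and has mean $\pm\ell(\alpha,z)/(2n)$. Here $\ell$ denotes the length of the longest common prefix. Telescoping over the extensions of each prefix of $z$ gives
$$\sum_\alpha m_\alpha\,\ell(\alpha,z)=\sum_{i=1}^n\psi_{z_{1:i}}.$$

In both problems, all probabilities are positive, `base` has probability at least $1/100$, and `null` has probability at least $1/2$. Neither policy class depends on $z$. In both, the expected reward is
$$\text{constant}+\frac{F_z}{200n}.$$

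We claim that
$$\sum_a\left(\frac{\|\nabla\pi(a)\|^2}{\pi(a)}+\|\nabla^2\pi(a)\|\right)\le I,\qquad I=\begin{cases}C(\log n)/n&\text{in Problem I},\\ C\log n&\text{in Problem II}.\end{cases}\tag{14}$$
For the word actions, apply Property 1 and (13) to $\psi_\alpha$ or $f_\alpha^\pm$. At most four words of each length contribute, and $\sum_i\langle u-i\rangle^{-1}\le C\log n$. For `base`, use Property 3. The derivatives for `null` are minus the sum of the others. Its contribution is therefore bounded by a constant times theirs, by the triangle and Cauchy–Schwarz inequalities.

*Step 3: embedding in horizon $T$.* The MDP has a start state and an absorbing state. In the absorbing state, the reward is zero and the policy does not depend on $\theta$.

In the start state, the policy waits with probability $1-1/(2T)$, which gives no reward and leaves the state unchanged. Otherwise it draws an action from the one-step problem, receives $\bar R$ times its reward, and moves to the absorbing state.

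Set $(u,x)=\lambda\theta$ with $\lambda=\sigma\sqrt{2T/I}$, and let $\Theta=\mathcal B/\lambda$. Since $\pi\nabla^2\log\pi=\nabla^2\pi-\nabla\pi\nabla\pi^\top/\pi$, the bound (14) implies Assumption 1. Moreover,
$$J(\theta)=\text{constant}+\frac{c_T\bar R}{200n}F_z(\lambda\theta),\qquad c_T=1-\left(1-\frac1{2T}\right)^T\ge\frac13.\tag{15}$$
An $\epsilon$-stationary point of $J$ thus gives a $(Cn\sqrt I/\kappa)$-stationary point of $F_z$. For small $c$, choose
$$n=\lfloor c\kappa^2/\log^2\kappa\rfloor\ \text{ in Problem I},\qquad n=\lfloor c\kappa/\log\kappa\rfloor\ \text{ in Problem II}.\tag{16}$$
Then $Cn\sqrt I/\kappa\le c_0/\sqrt{\log n}$. By Property 4, the signs of a successful output equal $z_{1:n-1}$. It remains to bound the probability of guessing these letters after $N$ episodes. Each episode plays at most one action of the one-step problem.

*Step 4: Problem I.* Let $M<\infty$. By Definition 1 and a union bound over the $T$ steps, an episode plays a word of any prescribed length with conditional probability at most $M/n$.

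Call an episode a *record* if it plays a prefix of $z$ longer than all prefixes of $z$ played earlier. The *script* of a run lists the episode numbers and word lengths of its records. There are at most $\binom Nk\binom nk$ scripts with $k$ records.

Given a script, we can simulate the learner without knowing $z$:

- In a scripted episode, abort unless it plays a word of the scripted length. If it does, reward that word.
- In any other episode, reward a word exactly when it is a prefix of the latest scripted word.

If a real run has this script, it coincides with the simulation that uses the same random coins. The simulation is independent of $z$, and it avoids aborting with probability at most $(M/n)^k$. Its output then matches $z_{1:n-1}$ with probability $2^{1-n}$. Summing over scripts,
$$\Pr(\text{success})\le2^{1-n}\sum_{k\ge0}\frac{(NM)^k}{(k!)^2}\le2^{1-n}e^{2\sqrt{NM}}.$$
For large $n$, success probability $2/3$ requires $N\ge n^2/(16M)$. By (16), this is the first bound of the theorem.

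*Step 5: Problem II.* Here the behavioral policy is unrestricted. Fix all of the learner's random coins, so that its actions and output are functions of the observed rewards. Let $L=\lceil40\ln n\rceil$, and suppose $N\le n^3/(10L^2)$.

Maintain a pointer $k$, initially zero. An episode that plays $(\alpha,\pm)$ is now called a record if $\ell(\alpha,z)\ge k+L$, and in that case $k$ is reset to $\ell(\alpha,z)$. A script lists the record episodes and their new pointer values. There are at most $n/L$ records, so the number of scripts is at most $(Nn+1)^{n/L}\le e^{n/10}$.

In each episode that plays a word, let $\hat\ell=\min\{\ell(\alpha,z),k\}$, using the updated pointer. Then $0\le\ell(\alpha,z)-\hat\ell<L$. The latest record word begins with $z_{1:k}$, so $\hat\ell$ can be computed from the script and the words played. Each script therefore defines a law on reward sequences that does not involve $z$, obtained by using the means $\pm\hat\ell/(2n)$.

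Let $\Lambda$ be the probability of the observed rewards under the true law, divided by their probability under the law of the run's script. It is a product with one factor for each episode that plays a word. Given $z$ and the past, the true mean $\nu$ and the substitute mean $\hat\nu$ are fixed and lie in $[-1/2,1/2]$. The next factor has conditional expectation
$$1+\frac{(\nu-\hat\nu)^2}{1-\hat\nu^2}\le1+\frac{L^2}{n^2}.$$
Hence $\mathbb E\Lambda\le e^{NL^2/n^2}\le e^{n/10}$, and $\Pr(\Lambda>10e^{n/10})\le1/10$.

On the complementary event, the true probability of a reward sequence is at most $10e^{n/10}$ times the sum of its probabilities under all scripts. Each reward sequence determines a guess that is correct for at most two words $z$. Therefore
$$\Pr(\text{success})\le\frac1{10}+10e^{n/10}\cdot e^{n/10}\cdot2^{1-n}<\frac23$$
for large $n$. Averaging over the coins preserves this bound. So a successful learner needs $N>n^3/(10L^2)$, which by (16) is the second bound of the theorem. ∎

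### A.4 Proofs of Section 4.3

Corollary 1 follows directly from Theorems 1 and 2.

**Proof of Remark 2.** For the upper bound, work in normalized units. By (7), every iterate satisfies $J(\theta_k)\ge J(\theta_0)-\frac12\sum_{i<K}e_i^2$. By (6), the sum has expectation at most $C/A$. For large $A$, the loss is at most $1/600$ with probability at least $0.99$.

For the lower bound, take $\Theta=\mathbb R^{1+n}$ and $\theta_0=0$. Replace $B$ by $n\Gamma(B/n)$, where $\Gamma$ is a fixed smooth nondecreasing function with bounded derivatives, $|\Gamma|\le4$, and $\Gamma(y)=y$ on $[-3,3]$. The two policy classes are then defined on all of $\mathbb R^{1+n}$, and (14) still holds.

Note that $B<0$ everywhere and $F_z(0)=-1$. Where $B<-3n$, the modified $F_z$ is at most $-2n$. By (15), the return at such points is below $J(0)-\bar R/600$, so they are not admissible outputs. At all other points the gradient is unchanged, and Property 4 applies. Steps 4 and 5 are unaffected. ∎
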